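\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand\myparagraph[1]{\vskip0.05in\noindent{\it #1.}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\tr}{\operatorname{tr}}
\def\Loss{\mathcal{L}}
\def\Sh{\widehat{\Sigma}}
\def\Th{\widehat{\Theta}}
\def\Wh{\widehat{W}}
\def\es{\epsilon_{\mathcal S}}
\def\M{\mathcal{M}}
\def\E{\mathbb{E}}
\def\one{\mathbf{1}}

\title{The Limits of Global Greedy Methods for\\ Sparse Inverse Covariance Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Johnson, Jalali and Ravikumar proposed two forward-backward greedy algorithms for learning a Gaussian graphical model, one for each neighborhood and one for the full likelihood. They stated that both need $O(d\log p)$ samples under restricted eigenvalue conditions. We determine the sample complexity of the global algorithm under the usual, quadratic form of such a condition. For any sufficiently large constant degree $d$ and small minimum edge weight $\theta$, it is of order $p/\theta+\log(p)/\theta^2$, with matching upper and lower bounds. The term $p/\theta$ persists under every tuning, even when the restricted condition number is arbitrarily close to one. The global algorithm can therefore need exponentially more samples than the neighborhood algorithm, and polynomially more than inverting the sample covariance and thresholding. We also show that its iterates need not have bounded degree, even with infinitely many samples. Under the same condition, an iterate can be the star on all $p$ vertices. When the whole spectrum is bounded, an iterate can still have degree $p^{1-\delta}$, for any $\delta>0$.
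\end{abstract}

\section{Introduction}

\myparagraph{Graph recovery in high dimensions}
The conditional independence graph of a Gaussian vector in $\mathbb R^p$ is the support of its inverse covariance matrix. Suppose that each row of this matrix has at most $d$ non-zero entries, and that each edge has weight at least $\theta$. Every method then needs order $\log(p)/\theta^2$ samples to find the graph \cite{WWR10}. A basic question about any given algorithm is whether it keeps this logarithmic dependence on $p$.

\myparagraph{State of the art: greedy likelihood methods}
Growing a graph one edge at a time and refitting the Gaussian likelihood goes back to Dempster \cite{Dem72}, and is still being developed \cite{BGS26}. Zhang \cite{Zhang11} analyzed a forward-backward scheme for least squares, and Jalali et al.\ \cite{JJR11} extended the analysis to general losses. Johnson et al.\ \cite{JJR12} applied the scheme both to nodewise regressions and to the full likelihood. They gave the two algorithms the same $O(d\log p)$ guarantee, and described the conditions for the two as only marginally different.

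The global guarantee has a gap. Its argument needs the iterates to have $O(d)$ entries \emph{in each row}, whereas \cite{JJR11} controls only their total number. Applied to a graph with order $p$ edges, and granting its curvature hypotheses, the theorem of \cite{JJR11} asks for order $p\log(p)/\theta^2$ samples. Liu et al.\ \cite{LFY14} sharpened the general analysis, but in terms of the gradient at the best sparse fit, a quantity that must then be bounded for the likelihood.

\myparagraph{Known limits}
Kelner et al.\ \cite{KKMM20} give difficult examples for nodewise greedy methods, built from nearly duplicated variables. Restricted eigenvalue conditions exclude such variables. To our knowledge, the only published lower bound for the global algorithm under these conditions is the information-theoretic one. This leaves a gap between $\log p$ and $p\log p$.

\myparagraph{Our Results}
We close the gap. For bounded degree and bounded sparse eigenvalues, the global algorithm has sample complexity
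\[
n\asymp \frac{p}{\theta}+\frac{\log p}{\theta^2}
\]
(Theorems \ref{ThmLower} and \ref{ThmUpper}, Corollary \ref{CorRate}). In particular, it has no guarantee on this class when $n\le p$. We then show that row sparsity of the iterates fails even without sampling noise. An iterate can have degree $p-1$ (Theorem \ref{ThmStar}). It can have degree $p^{1-\delta}$ when all eigenvalues are bounded above and below (Theorem \ref{ThmHub}).

The lower bound uses a Gaussian field on an expander. The mean of this field acts like a vertex of degree $p$, yet it barely affects sparse eigenvalues. Replacing a high-degree vertex by an expander is a familiar device in complexity theory \cite{PY91}. Here it makes many second-order biases of size $1/n$ add up, as in the classical work of Neyman and Scott \cite{NS48} and Portnoy \cite{Por88}.

\section{Problem Setup}

\subsection{Gaussian graphical models}

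We observe $n$ independent copies of $X\sim N(0,\Sigma)$ and form $\Sh=\frac1n\sum_{l}X^{(l)}X^{(l)T}$. Let $\Theta=\Sigma^{-1}$, and let $E^*$ be the set of unordered pairs $ij$, $i\neq j$, with $\Theta_{ij}\ne0$. We write $\ip AB=\tr(A^TB)$. The norms $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ are the operator (or Euclidean), Frobenius and entrywise maximum norms.

\vskip0.1in
\noindent{\bf Assumption:}\\
For constants $\rho>1$ and $\eta\ge1$, every vector $v$ with at most $\eta d$ non-zero entries satisfies
\begin{equation}\label{EqRE}
\rho^{-1/2}\|v\|^2\le v^T\Sigma v\le\rho^{1/2}\|v\|^2 .
\end{equation}

Let $\M(p,d,\theta)$ be the class of models that satisfy \eqref{EqRE}, have at most $d$ non-zero entries in each row of $\Theta$, and have $|\Theta_{ij}|\ge\theta$ on $E^*$.

Condition \eqref{EqRE} is restricted strong convexity and smoothness of the least squares loss, which is what the neighborhood analysis in \cite{JJR12} uses. The global assumption printed there asks that $\ip\Sigma\Delta\asymp\|\Delta\|_F$ for row-sparse symmetric $\Delta$. No $\Sigma$ satisfies it, since $\Delta$ can be replaced by $-\Delta$. Condition \eqref{EqRE} gives its quadratic version, $\ip{\Sigma}{\Delta^2}\asymp\|\Delta\|_F^2$. Section \ref{SecParam} discusses stronger readings.

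The $i$th row $\Theta_i$ is $d$-sparse, and $\Theta_i^T\Sigma\Theta_i=\Theta_{ii}\le\|\Theta_i\|$. Hence $\|\Theta_i\|\le\sqrt\rho$, and every model in the class satisfies
\begin{equation}\label{EqBounds}
\rho^{-1/2}\le\Sigma_{ii}\le\rho^{1/2},\qquad \|\Theta\|\le\sqrt{d\rho}.
\end{equation}

Throughout, $C_0$ is an absolute constant, and $c,C>0$ may depend on $\rho,\eta,d$. All three may change from line to line. Put
\[
Y=\Sigma^{-1/2}\Sh\Sigma^{-1/2}-I .
\]
For a fixed symmetric $A$, the variable $\ip YA$ has mean zero and variance $2\|A\|_F^2/n$. We use two standard tail bounds \cite{Ver18}:
\begin{align}
|\ip YA|&\le C_0\|A\|_F\sqrt{\log(p)/n}&&\text{with probability }\ge1-p^{-4},\text{ if }n\ge\log p,\label{EqBern}\\
\|Y\|&\le C_0\sqrt{p/n}&&\text{with probability }\ge1-2e^{-p},\text{ if }n\ge p.\label{EqOp}
\end{align}
By \eqref{EqBern}, $\|\Sh-\Sigma\|_\infty\le C\sqrt{\log(p)/n}$ with probability at least $1-1/p$.

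\subsection{Forward Backward Greedy}

The loss is $\Loss(A)=\ip A\Sh-\log\det A$ for $A\succ0$, and $+\infty$ otherwise. For a set $S$ of pairs, let $\mathcal E_S$ be the space of symmetric matrices supported on $S$ and the diagonal. The \emph{fit} $\Theta^S$ minimizes $\Loss$ over $\mathcal E_S$. Its inverse $W^S$ agrees with $\Sh$ on $S$ and on the diagonal. The \emph{gain} of $ij\notin S$ and the \emph{cost} of $ij\in S$ are, respectively,
\[
\Loss(\Theta^S)-\inf_\alpha\Loss\big(\Theta^S+\alpha(e_{ij}+e_{ji})\big)
\quad\text{and}\quad
\Loss\big(\Theta^S-\Theta^S_{ij}(e_{ij}+e_{ji})\big)-\Loss(\Theta^S),
\]
where $e_{ij}$ is a matrix unit.

\begin{algorithm}[h]
\caption{The global greedy algorithm of \cite{JJR12}}\label{Alg}
\begin{algorithmic}
\STATE {\bf Input}: $\Sh$, threshold $\es>0$, factor $\nu\in(0,1)$. Start with $S=\emptyset$.
\WHILE{some pair has gain greater than $\es$}
\STATE Add a pair of largest gain to $S$, and record that gain as $\delta^{(|S|)}$.
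\WHILE{some pair in $S$ has cost at most $\nu\delta^{(|S|)}$}
\STATE Delete a pair of least cost from $S$.
\ENDWHILE
\ENDWHILE
\STATE {\bf Output}: $S$.
\end{algorithmic}
\end{algorithm}

Gains and costs do not change when variables are rescaled. For standardized data, $\Theta^\emptyset$ is the identity, the starting point in \cite{JJR12}. Ties may be broken arbitrarily, and a run fails if a required fit does not exist. If $\Sh\succ0$, all fits exist and the algorithm stops, because $\Loss(\Theta^S)+\nu\sum_{l\le|S|}\delta^{(l)}$ never increases and falls by at least $(1-\nu)\es$ at each addition. The text of \cite{JJR12} also describes the deletion threshold $\nu\es$. Our results hold for either rule.

Let $r_{ij}$ and $w_{ij}$ be the correlations of $\Sh$ and $W^S$. We call $\chi_{ij}=|r_{ij}-w_{ij}|$ the \emph{mismatch} of the pair.

\begin{lemma}\label{LemGain}
The gain of $ij$ depends only on $(r_{ij},w_{ij})$. It is at least $\chi_{ij}^2/6$, and it is at most $2\chi_{ij}^2$ if $\chi_{ij}\le1/12$. If $ij\in S$ and $a=\Theta^S_{ij}(\Sh_{ii}\Sh_{jj})^{1/2}$ satisfies $|a|\le1/4$, then the cost of $ij$ is at most $4a^2$.
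\end{lemma}

\begin{proof}
Let $\psi(x)=x-\log(1+x)$, so that $x^2/3\le\psi(x)\le x^2$ for $|x|\le1/2$. Drop the subscripts on $r,w,\chi$. By the rank-two determinant formula, a step $\alpha=a(\Sh_{ii}\Sh_{jj})^{-1/2}$ changes the loss by
\[
\phi(a)=2a(r-w)+\psi(a(w+1))+\psi(a(w-1)).
\]
For $|a|\le1/4$, this gives $\frac23a^2\le\phi(a)-2a(r-w)\le4a^2$. The choice $a=(w-r)/8$ proves the lower bound on the gain. If $\chi\le1/12$, then $\phi(\pm1/4)\ge0$. By convexity the minimum is then attained in $[-1/4,1/4]$, where $\phi\ge-\frac32\chi^2$. For the cost, use $r=w$ on $S$.
\end{proof}

\subsection{Gaussian fields on expanders}\label{SecExp}

Let $d$ be sufficiently large in terms of $\rho$ and $\eta$. Choose a prime $\ell\equiv1\pmod4$ with $k:=\ell+1\in[d/4,d/3]$, and set
\[
\lambda=2k^{-1/2},\qquad\sigma=k^{-9/8},\qquad\theta_0=k^{-5/4}.
\]
For each prime $\ell'\equiv1\pmod{4\ell}$, Lubotzky, Phillips and Sarnak \cite{LPS88} construct a connected $k$-regular Cayley graph $G_N$ on $N=\ell'(\ell'^2-1)/2$ vertices. Its girth is at least $2\log_\ell\ell'$, and its random walk matrix $P$ has norm at most $\lambda$ on $\one^\perp$. It has a perfect matching, as does every connected vertex-transitive graph of even order \cite[Theorem 3.5.1]{GR01}.

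By the prime number theorem in progressions, every interval $[2^j,2^{j+1})$ with $j$ large contains such an $N$. We only use $N$ that are large in terms of $k$, so the girth is at least five. Define
\[
\Omega=I-(1-\mu)P,\qquad \mu=1/(\sigma N).
\]
Then $\Omega\one=\mu\one$, and $\Omega-I$ has norm at most $\lambda$ on $\one^\perp$.

\section{Sample Complexity of the Greedy Gaussian MLE}

Let $\bar\Theta$ be the fit on the true graph, and let $\bar W=\bar\Theta^{-1}$. Let $\Pi$ be the orthogonal projection onto $L^*=\Sigma^{1/2}\mathcal E_{E^*}\Sigma^{1/2}$, and put $q=\dim L^*$ and $x=\|\Pi Y\|_F$. The first lemma localizes the fit by convexity, as in \cite{RBLZ08}.

\begin{lemma}\label{LemExpand}
If $x\le1/12$, then $\bar\Theta$ exists, and $\bar D=\Sigma^{1/2}(\bar\Theta-\Theta)\Sigma^{1/2}$ satisfies
\[
\|\bar D\|_F\le3x,\qquad\|\bar D+\Pi Y\|_F\le12x^2 .
\]
\end{lemma}

\begin{proof}
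For $D\in L^*$ with $\|D\|_F\le1/2$,
\[
\Loss(\Theta+\Theta^{1/2}D\Theta^{1/2})-\Loss(\Theta)=\ip{\Pi Y}{D}+\tr\psi(D)\ge-x\|D\|_F+\|D\|_F^2/3 .
\]
This is positive when $\|D\|_F>3x$, so convexity gives existence and the first bound. The stationarity condition is $\Pi((I+\bar D)^{-1}-I)=\Pi Y$. Equivalently, $\bar D+\Pi Y=\Pi(\bar D^2(I+\bar D)^{-1})$, whose Frobenius norm is at most $\frac43(3x)^2$.
\end{proof}

\begin{lemma}\label{LemVar}
Suppose $q\le n$. If $Q$ is a quadratic form on $L^*$ with $|Q(D)|\le\|D\|_F^2$, then $\operatorname{Var}Q(\Pi Y)\le C_0q/n^2$. In particular, $x^2\le4q/n$ with probability at least $1-C_0/q$.
\end{lemma}

\begin{proof}
Write $\Pi Y=\frac1n\sum_l\xi_l$, where the $\xi_l$ are independent and centered, with covariance twice the identity on $L^*$. Each coordinate of $\xi_l$ in an orthonormal basis is a centered Gaussian quadratic form of variance two, and so has bounded fourth moment. Thus $\E\|\xi_l\|_F^4\le C_0q^2$. The terms of
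\[
n^2Q(\Pi Y)=\sum_lQ(\xi_l)+2\sum_{l<l'}Q(\xi_l,\xi_{l'})
\]
are uncorrelated, and $\E Q(\xi_1,\xi_2)^2\le4q$. So this sum has variance at most $C_0nq^2+8n^2q$. The last claim follows from Chebyshev's inequality and $\E x^2=2q/n$.
\end{proof}

\subsection{Lower bound}

Take two variables $u_i,v_i$ for each vertex $i$ of $G_N$. Fix a perfect matching of $G_N$, orient it, and take one variable $y_e$ for each of its edges $e=(i,j)$. With $\kappa=k^{-1/100}$, let $\Theta_N$ be the matrix of the quadratic form
\begin{equation}\label{EqModel}
u^T\Omega u+v^T\Omega v+\|y\|^2+2\kappa\sum_{e=(i,j)}y_e\,(u_i-u_j+v_i-v_j).
\end{equation}
No $u_i$ is adjacent to any $v_j$. The next lemma shows that the fit on the true graph has an error of order $N/n$ on these non-edges.

\begin{lemma}\label{LemBias}
The model $\Theta_N$ belongs to $\M(5N/2,d,\theta_0)$. If $N\le cn$, then with probability at least $1-C/N$ the fit $\bar\Theta$ exists and
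\[
\frac1{N^2}\sum_{i,j}(\bar W-\Sigma)_{u_iv_j}\le-\sigma^2\,\frac Nn .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the covariance.}
Let $K$ be the matrix of \eqref{EqModel} with $\Omega$ replaced by $I$, and let $R=K^{-1}$. Both are block diagonal, with one \emph{cell} $\{u_i,u_j,v_i,v_j,y_e\}$ for each matching edge. The eigenvalues of $K$ are $1$ and $1\pm2\kappa$. Eliminating $y_e$ gives
\[
R_{u_iu_i}=R_{v_iv_i}=1+\gamma,\qquad R_{u_iv_i}=\gamma,\qquad\text{where }\gamma=\kappa^2/(1-4\kappa^2).
\]
Let $z_1$ and $z_2$ be the indicator vectors of the $u$ and $v$ variables. Then $Kz_a=z_a$ and $\Theta_Nz_a=\mu z_a$ for $a=1,2$. On the orthogonal complement of these vectors, $\Theta_N-K$ has norm at most $\lambda$. Hence $\Theta_N\succ0$, and
\begin{equation}\label{EqDecomp}
\Sigma=R'+\sigma'(z_1z_1^T+z_2z_2^T),\qquad\|R'-R\|\le C_0\lambda,\qquad\sigma'=\sigma-1/N .
\end{equation}
On $\eta d$-sparse unit vectors, the quadratic form of $\Sigma$ therefore differs from one by at most $C_0(\kappa+\lambda)+\sigma\eta d$. This tends to zero as $k$ grows, so \eqref{EqRE} holds. The rows of $\Theta_N$ have at most $k+2$ non-zero entries. The edge weights are $(1-\mu)/k$ and $\kappa$, both at least $\theta_0$.

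\emph{Step 2: the linear term vanishes.}
Let $f_a=z_a/\sqrt N$, so that $\Sigma^{1/2}f_a=\sqrt\sigma z_a$. Every $\Delta\in\mathcal E_{E^*}$ has $z_1^T\Delta z_2=0$. For $D=\Sigma^{1/2}\Delta\Sigma^{1/2}$, this and \eqref{EqDecomp} give
\[
f_1^TDf_2=0,\qquad Q(D):=f_1^TD^2f_2=\sigma(\Delta z_1)^TR'(\Delta z_2).
\]
Also $z_1^T\Sigma z_2=0$ and $\bar W=\Sigma^{1/2}(I+\bar D)^{-1}\Sigma^{1/2}$. Expanding the inverse to second order and using Lemma \ref{LemExpand}, we obtain, for $x\le1/12$,
\begin{equation}\label{EqSecond}
N^{-2}z_1^T(\bar W-\Sigma)z_2=\sigma f_1^T(I+\bar D)^{-1}f_2\le\sigma\big(Q(\Pi Y)+C_0x^3\big).
\end{equation}

\emph{Step 3: reduction to independent cells.}
Let $\Gamma$ and $\Gamma_R$ be the self-adjoint operators on $\mathcal E_{E^*}$ with quadratic forms $\tr(\Delta\Sigma\Delta\Sigma)$ and $\tr(\Delta R\Delta R)$. Let $T_a\Delta=\Delta z_a$. Row sparsity gives $\|T_a\|^2\le d\le4k$. The random element $\Sigma^{-1/2}(\Pi Y)\Sigma^{-1/2}$ of $\mathcal E_{E^*}$ has covariance $\frac2n\Gamma^{-1}$, so
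\[
\E\,Q(\Pi Y)=\frac{2\sigma}n\tr(R'T_2\Gamma^{-1}T_1^*).
\]
By \eqref{EqDecomp},
\[
\tr(\Delta\Sigma\Delta\Sigma)=\tr(\Delta R'\Delta R')+2\sigma'\sum_a(T_a\Delta)^TR'(T_a\Delta)+\sigma'^2\sum_a(z_a^T\Delta z_a)^2 .
\]
The first two terms define an operator $\Gamma'\succeq I/2$ with $\|\Gamma'-\Gamma_R\|\le C_0(\lambda+\sigma k)\le C_0k^{-1/8}$. The last term is positive semidefinite of rank at most two. So $\Gamma'^{-1}-\Gamma^{-1}$ has rank at most two and norm at most two. The traces below are of matrices of order $5N/2$, and therefore
\begin{equation}\label{EqTrace}
\big|\tr(R'T_2\Gamma^{-1}T_1^*)-\tr(RT_2\Gamma_R^{-1}T_1^*)\big|\le C_0k^{7/8}N+C_0k .
\end{equation}

\emph{Step 4: the mean.}
The second trace in \eqref{EqTrace} equals $\E(\Delta z_1)^TR(\Delta z_2)$ for a Gaussian $\Delta\in\mathcal E_{E^*}$ with density proportional to $\exp(-\frac12\tr(\Delta R\Delta R))$. The blocks of $\Delta$, indexed by unordered pairs of cells, are independent and centered, so their contributions add. Each diagonal block contributes at most $C_0$.

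Now let $ij$ be one of the $(k-1)N/2$ edges of $G_N$ outside the matching. Since the girth is at least five, no other edge of $G_N$ joins the same two cells. The corresponding block thus has two free entries, $s=\Delta_{u_iu_j}$ and $t=\Delta_{v_iv_j}$. Their precision matrix is
\[
2\begin{pmatrix}(1+\gamma)^2&\gamma^2\\ \gamma^2&(1+\gamma)^2\end{pmatrix}.
\]
This block contributes
\[
2\gamma\,\E[st]=-\frac{\gamma^3}{(1+\gamma)^4-\gamma^4}\le-\tfrac12k^{-0.06}.
\]
Together with \eqref{EqTrace}, for large $k$ and $N\ge k$,
\[
\tr(R'T_2\Gamma^{-1}T_1^*)\le-\tfrac14(k-1)k^{-0.06}N+C_0k^{7/8}N\le-N .
\]
Thus $\E\,Q(\Pi Y)\le-2\sigma N/n$.

\emph{Step 5: concentration.}
We have $N\le q\le3dN$. By Lemma \ref{LemVar} and Chebyshev's inequality, with probability at least $1-C/N$ both $Q(\Pi Y)\le-\frac32\sigma N/n$ and $x^2\le12dN/n$. If $N/n$ is below a small constant, then $x\le1/12$ and $C_0x^3\le\frac12\sigma N/n$. Substituting in \eqref{EqSecond} completes the proof.
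\end{proof}

To stop at the true graph, the algorithm must tolerate this error. It then cannot detect any edge that is much weaker than the error.

\begin{theorem}[Global Greedy Lower Bound]\label{ThmLower}
Fix $\rho>1$ and $\eta\ge1$, and let $d$ be sufficiently large. There are $c_1,C>0$ such that, for all large $p$ and all $0<\theta\le\theta_0$, some model in $\M(p,d,\theta)$ has the following property. For every $n$ with
\begin{equation}\label{EqRange}
\theta+\sqrt{\frac{\log p}n}\le c_1\min\Big\{1,\frac pn\Big\},
\end{equation}
with probability at least $1-C/\min\{n,p\}$ no choice of $\es$ and $\nu$ makes Algorithm \ref{Alg} return $E^*$.
\end{theorem}

\begin{proof}
Take independent components $\Theta_N$, with one $N\in[2^j,2^{j+1})$ for each sufficiently large $j$ such that $2^{j+1}\le p/10$. These use at most $p/2$ variables. Add a \emph{weak pair} with precision matrix $\left(\begin{smallmatrix}1&\theta\\\theta&1\end{smallmatrix}\right)$, and fill up with independent standard variables. This model lies in $\M(p,d,\theta)$.

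Let $\tau$ be the left side of \eqref{EqRange}. For small $c_1$, that condition forces $n$ to be large. So some component satisfies the hypothesis of Lemma \ref{LemBias} and has $N\ge c\min\{n,p\}$. With the stated probability, the conclusion of the lemma holds for this component and $\|\Sh-\Sigma\|_\infty\le C\tau$. On this event, suppose that a run returns $E^*$.

Consider the first added pair that touches the weak pair. One of its endpoints is isolated at that moment, so its fitted correlation is zero. Its sample correlation is at most $C\tau$ in magnitude. Lemma \ref{LemGain} gives $\es\le C\tau^2$.

The fit on $E^*$ splits over the components. By Lemma \ref{LemBias}, some non-edge has mismatch at least $c\min\{1,p/n\}-C\tau$ at this fit. Since the algorithm stops there, Lemma \ref{LemGain} gives
\[
c\min\{1,p/n\}-C\tau\le\sqrt{6\es}\le C\tau .
\]
This contradicts \eqref{EqRange} when $c_1$ is small.
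\end{proof}

The same proof applies if gains are computed after a full refit, as in selection by likelihood ratios. Refitting can only increase a gain, and a pair with an isolated endpoint then has gain $-\log(1-r_{ij}^2)$.

\subsection{Upper bound}

The log-determinant loss grows only linearly along large positive perturbations. So we cannot assume strong convexity at the output of the algorithm. The next lemma bounds the noise in a form suited to this growth.

\begin{lemma}\label{LemNoise}
Let $n\ge p$ and $t>0$, and let $L$ be a fixed space of symmetric matrices. Outside an event of probability at most $e^{-t}$, the inequality in \eqref{EqOp} implies that
\[
|\ip YD|\le C_0\sqrt{\frac{\dim L+t}n}\,\|D_1\|_F+C_0\sqrt{\frac pn}\,\tr D_2
\]
for every $D\in L$ and every decomposition $D=D_1+D_2$ with $D_2\succeq0$.
\end{lemma}

\begin{proof}
Write $Y=Z^TZ/n-I$, where $Z$ is a standard Gaussian $n\times p$ matrix, and let $\Pi_L$ be the projection onto $L$. For an independent copy $\tilde Z$, the matrices $U=(Z+\tilde Z)/\sqrt2$ and $V=(Z-\tilde Z)/\sqrt2$ are independent, and $nY=\E[U^TV+V^TU\mid Z]$.

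Given $U$, the matrix $\Pi_L(U^TV+V^TU)$ is centered Gaussian. Its variance in a symmetric direction $B$ is $4\|U\,\Pi_LB\|_F^2\le4\|U\|^2\|B\|_F^2$. So its covariance is dominated by that of $\|U\|(G+G^T)$, where $G$ is a standard Gaussian $p\times p$ matrix. Jensen's inequality, used twice, gives
\[
\E\|\Pi_LY\|\le n^{-1}\,\E\|U\|\;\E\|G+G^T\|\le8\sqrt{p/n}.
\]
This also applies to the space of all symmetric matrices. By Markov's inequality, the set $\mathcal G$ of matrices $Z'$ for which $Y'=Z'^TZ'/n-I$ satisfies
\[
\|Y'\|\le48\sqrt{p/n},\qquad\|\Pi_LY'\|\le48\sqrt{p/n},\qquad\|\Pi_LY'\|_F^2\le12\dim(L)/n
\]
has Gaussian measure at least $1/2$.

By Gaussian isoperimetry, with probability at least $1-e^{-t}$ there is a $Z'\in\mathcal G$ with $\|Z-Z'\|_F\le\sqrt{2t}$. Under \eqref{EqOp}, both $\|Z\|$ and $\|Z'\|$ are at most $C_0\sqrt n$, so $\|Y-Y'\|_F\le C_0\sqrt{t/n}$. The matrix $A=\Pi_LY'+Y-Y'$ thus satisfies
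\[
\|A\|_F\le C_0\sqrt{(\dim L+t)/n},\qquad\|A\|\le C_0\sqrt{p/n}.
\]
For $D\in L$ we have $\ip YD=\ip A{D_1}+\ip A{D_2}$, which proves the claim.
\end{proof}

\begin{theorem}[Global Greedy Upper Bound]\label{ThmUpper}
For any $\rho,\eta,d,\nu$ there are constants $C_1,C$ with the following property. Take a model in $\M(p,d,\theta)$ with $\theta\le1$, and suppose that
\[
\es\ge C_1\Big(\frac{\log p}n+\frac{p^2}{n^2}\Big)\qquad\text{and}\qquad\theta\ge C_1\sqrt{\es}.
\]
Then, with probability at least $1-C/p$, Algorithm \ref{Alg} returns a set $S$ such that:
\begin{itemize}
\item[(a)] {\bf Every Edge Is Found:} $E^*\subseteq S$.
\item[(b)] {\bf No Other Pair Is Kept:} $S\subseteq E^*$.
\end{itemize}
\end{theorem}

\begin{proof}
Put $\varepsilon=\sqrt{\es}$. For any small $\zeta>0$, a large enough $C_1$ ensures that
\[
\varepsilon\le\zeta\theta,\qquad p/n\le\zeta\varepsilon,\qquad\sqrt{\log(p)/n}\le\zeta\varepsilon .
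\]
In this proof, $c$ and $C$ may depend on $\nu$ but not on $\zeta$. We work on the event \eqref{EqOp}. There $\Sigma/2\preceq\Sh\preceq2\Sigma$, so the algorithm stops at some $S$, with fit $\Th$ and $\Wh=\Th^{-1}$. All gains are then at most $\varepsilon^2$, and all costs exceed $\nu\varepsilon^2$. By Lemma \ref{LemGain}, there is a constant $c_2>0$ such that
\begin{equation}\label{EqStop}
\|\Wh-\Sh\|_\infty\le C\varepsilon,\qquad|\Th_{ij}|\ge2c_2\varepsilon\quad\text{for }ij\in S.
\end{equation}
Let $E^+=S\setminus E^*$ and $E^-=E^*\setminus S$.

\emph{Step 1: we show that $\Th\preceq2\Theta$.}
Let $\Delta=\Th-\Theta$ and $D=\Sigma^{1/2}\Delta\Sigma^{1/2}$. The eigenvalues $\lambda_i$ of $D$ exceed $-1$. Since $\Wh=\Sh$ on $S$ and the diagonal,
\begin{equation}\label{EqJ}
J:=\sum_i\frac{\lambda_i^2}{1+\lambda_i}=\ip{\Sigma-\Wh}{\Delta}=-\ip YD+2\sum_{ij\in E^-}(\Sh-\Wh)_{ij}\Delta_{ij}.
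\end{equation}
Split $D=D_1+D_2$ spectrally, with $D_2$ holding the eigenvalues greater than one. Then $\|D_1\|_F^2+\tr D_2\le2J$. Put $A=\Theta^{1/2}D_1\Theta^{1/2}$ and $B=\Theta^{1/2}D_2\Theta^{1/2}$. By \eqref{EqBounds},
\[
\Delta=A+B,\qquad B\succeq0,\qquad\|A\|_F^2+\tr B\le CJ .
\]

On $E^-$ we have $|\Delta_{ij}|\ge\theta$. If $|A_{ij}|\ge|\Delta_{ij}|/2$, then $|\Delta_{ij}|\le4A_{ij}^2/\theta$. Otherwise $|\Delta_{ij}|\le2|B_{ij}|\le B_{ii}+B_{jj}$. Since $E^-$ has degree at most $d$, we get $\sum_{E^-}|\Delta_{ij}|\le CJ/\theta$. By \eqref{EqStop}, the last term of \eqref{EqJ} is at most $C\zeta J$.

On $E^+$ we have $|\Delta_{ij}|\ge2c_2\varepsilon$. Define
\[
F=\{ij\in E^+:|A_{ij}|\ge c_2\varepsilon\},\qquad V_0=\{i:B_{ii}\ge c_2\varepsilon\}.
\]
Then $|F|\le CJ/\varepsilon^2$ and $|V_0|\le CJ/\varepsilon$. Since $B\succeq0$, every pair in $E^+\setminus F$ touches $V_0$. Hence $D$ lies in $L=\Sigma^{1/2}\mathcal E_{S'}\Sigma^{1/2}$, where $S'$ consists of $E^*$, $F$ and all pairs touching $V_0$.

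Apply Lemma \ref{LemNoise} to every possible $(F,V_0)$, with $t=(1+3|F|+2|V_0|)\log p$. The exceptional probabilities sum to at most $p^{-1}(1+p^{-3})^{p^2}(1+p^{-2})^p\le C_0/p$. For the sets that occur,
\[
\frac{\dim L+t}n\le C\,\frac{p+p|V_0|+|F|\log p}n\le C\zeta(1+J).
\]
So $|\ip YD|\le C\sqrt\zeta\,(1+J)$, and \eqref{EqJ} gives $J\le C\sqrt\zeta\,(1+J)$. For small $\zeta$, this forces $J\le1/2$. Then every $\lambda_i\le1$, as claimed.

\emph{Step 2: comparison with the fit on the true graph.}
This step adapts the comparison with the best sparse fit used in \cite{Zhang11,LFY14}. By Lemma \ref{LemVar}, $x^2\le Cp/n$ with probability at least $1-C/p$. Lemma \ref{LemExpand} and \eqref{EqBounds} then give $\bar\Theta\preceq2\Theta$ and
\[
\|\bar\Theta-\Theta+\Theta^{1/2}(\Pi Y)\Theta^{1/2}\|_\infty\le Cp/n,\qquad
\|\bar W-\Sigma-\Sigma^{1/2}(\Pi Y)\Sigma^{1/2}\|_\infty\le Cp/n .
\]
Each entry of the two linear terms, and of $\Sh-\Sigma$, is the inner product of $Y$ with a fixed matrix of Frobenius norm at most $C$. By \eqref{EqBern} and a union bound, with probability at least $1-C/p$,
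\[
\|\bar\Theta-\Theta\|_\infty+\|\bar W-\Sh\|_\infty\le C\zeta\varepsilon .
\]

Let $\Xi=\Th-\bar\Theta$. Then $|\Xi_{ij}|\ge2c_2\varepsilon$ on $E^+$, and $|\Xi_{ij}|\ge\theta/2$ on $E^-$. Using Step 1 and the stationarity of both fits,
\begin{align*}
\frac{\|\Xi\|_F^2}{4d\rho}\le\tr(\bar W\Xi\Wh\Xi)&=\ip{\bar W-\Sh}{\Xi}+\ip{\Sh-\Wh}{\Xi}\\
&\le C\zeta\varepsilon\sum_{E^+}|\Xi_{ij}|+C\varepsilon\sum_{E^-}|\Xi_{ij}|\;\le\;C\zeta\|\Xi\|_F^2 .
\end{align*}
For small $\zeta$, this gives $\Xi=0$. So $E^+$ and $E^-$ are empty.
\end{proof}

Let $n^*(p,\theta)$ be the least $n$ for which some threshold makes Algorithm \ref{Alg} return $E^*$ with probability at least $2/3$ on every model in $\M(p,d,\theta)$.

\begin{corollary}\label{CorRate}
Fix $\rho>1$, $\eta\ge1$, $\nu\in(0,1)$ and a sufficiently large $d$. Uniformly over all sufficiently large $p$ and sufficiently small $\theta$,
\[
n^*(p,\theta)\asymp\frac p\theta+\frac{\log p}{\theta^2}.
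\]
\end{corollary}

\begin{proof}
Theorem \ref{ThmUpper} with $\es=(\theta/C_1)^2$ gives the upper bound. For the lower bound, consider the $\binom p2$ models $\Theta=I+\theta(e_{ij}+e_{ji})$. Each has Kullback--Leibler divergence at most $\theta^2$ from $N(0,I)$. By Fano's inequality, the average success probability on them is at most $(n\theta^2+\log2)/\log\binom p2$. This is below $2/3$ when $n\le\log(p)/\theta^2$. For larger $n$, the left side of \eqref{EqRange} is at most $2\theta$, so Theorem \ref{ThmLower} excludes every $n\le c_1p/(2\theta)$.
\end{proof}

\section{Degrees Along the Greedy Path}

We turn to the row sparsity of the iterates. Both examples in this section work with the population covariance as input.

\subsection{Restricted eigenvalues close to one}

We keep the notation of Section \ref{SecExp}.

\begin{lemma}\label{LemGreen}
For large $N$, every entry of $\Omega^{-1}-I$ lies in $[\sigma/2,\,10/k]$.
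\end{lemma}

\begin{proof}
We have $\Omega^{-1}-I=\sum_{t\ge1}(1-\mu)^tP^t$, with $P_{ij}\le1/k$ and $|(P^t)_{ij}-1/N|\le\lambda^t$. Each entry is thus at most $1/k+\sigma+2\lambda^2\le10/k$. All terms are non-negative. Those with $t\ge t_0=\lceil2\log_2N\rceil$ contribute at least $(1-\mu)^{t_0}\sigma(1-1/N)\ge\sigma/2$.
\end{proof}

\begin{theorem}[A Spanning Star]\label{ThmStar}
Fix $\rho>1$ and $\eta\ge1$, and let $d$ be sufficiently large. For infinitely many $p$, some model in $\M(p,d,\theta_0)$ has the following property. For every $\es\le\theta_0^2$ and every $\nu$, the first $p-1$ steps of Algorithm \ref{Alg} build a star on all $p$ vertices. This holds with input $\Sigma$. It also holds with probability at least $1-1/p$ for input $\Sh$, whenever $n\ge C\log p$.
\end{theorem}

\begin{proof}
Let $(X_1,\dots,X_N)$ have precision matrix $\Omega$, and let $B$ be the set of $k$ neighbors of some vertex. With $\omega=k^{-5/8}$ and an independent standard Gaussian $\xi$, put
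\[
X_0=\omega\sum_{i\in B}X_i+\xi .
\]
The set $B$ spans no edge of $G_N$. So the edge weights of the joint model are $(1-\mu)/k$, $\omega$ and $\omega^2=\theta_0$, and its rows have at most $2k+1\le d$ non-zero entries. By Lemma \ref{LemGreen},
\[
\tfrac12k^{-3/4}\le\Sigma_{0j}\le11\omega\quad(j\ge1),\qquad1\le\Sigma_{00}\le1+11k\omega^2 .
\]
On $\eta d$-sparse unit vectors, the quadratic form of $\Sigma$ differs from one by at most
\[
2\lambda+\sigma\eta d+11\omega\sqrt{\eta d}+11k\omega^2\le C_0\eta k^{-1/8}.
\]
Thus \eqref{EqRE} holds.

Assume that $\|\Sh-\Sigma\|_\infty\le1/k$, which covers both cases of the theorem. Let $S$ be a star with center $0$ and leaf set $T\ne\{1,\dots,N\}$. For distinct $i,j\ge1$, the entry $W^S_{ij}$ equals $\Sh_{i0}\Sh_{0j}/\Sh_{00}$ if $i,j\in T$, and is zero otherwise. All these pairs have mismatch at most $C_0/k$. A pair $0j$ with $j\notin T$ has fitted correlation zero and mismatch at least $k^{-3/4}/4$. By Lemma \ref{LemGain}, the best pair is of the second kind, and its gain exceeds $\theta_0^2$.

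The gain of $0j$ does not depend on $T$, so these pairs are added in order of decreasing gain. The cost of an active pair is at least $\Loss(\Theta^{S\setminus\{0j\}})-\Loss(\Theta^S)$. This is at least the gain of that pair, and hence at least the latest gain. So nothing is deleted.
\end{proof}

In this example the algorithm is building the Chow--Liu tree \cite{CL68}. That tree is a star, although the true graph has bounded degree.

\subsection{Bounded spectrum}

When $\|\Sigma\|$ is bounded, no variable can have constant correlation with a growing number of others. A hub can still arise through a cascade, in which each layer of false edges creates the mismatch that attracts the next layer.

\begin{theorem}[Hubs in Well-Conditioned Models]\label{ThmHub}
For every $\delta\in(0,1)$ there are constants $d_\delta$ and $\rho_\delta$ such that, for infinitely many $p$, some model has the following properties.
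\begin{itemize}
\item[(a)] {\bf Sparse and Well Conditioned:} Each row of $\Theta$ has at most $d_\delta$ non-zero entries, and all eigenvalues of $\Sigma$ lie in $[1/\rho_\delta,\rho_\delta]$.
\item[(b)] {\bf A Dense Iterate:} With input $\Sigma$ and any $\es,\nu$, every run of Algorithm \ref{Alg} that returns $E^*$ passes through a graph with a vertex of degree at least $p^{1-\delta}$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: a forest and a tree.}
Let $b$ be a large absolute constant, and let $m,h$ be positive integers. For $0\le l\le h$, level $l$ of a forest $U$ is $[m]^h\times[b]^l$, and level $l$ of a tree $V$ is $([m]\times[b])^l$. In both, a parent is obtained by dropping the last coordinate. Attach $10b$ leaves to every vertex at level $h$. Define
\[
\pi(s_1,\dots,s_h;\,a_1,\dots,a_l)=((s_1,a_1),\dots,(s_l,a_l)).
\]
This is a bijection at level $h$, and we extend it to a bijection between leaves that respects parents. The map $\pi$ sends the children of $i$ injectively to children of $\pi(i)$. It sends all $m^h$ roots of $U$ to the root of $V$.

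\emph{Step 2: the model.}
Give each vertex $a$ of $U$ and of $V$ its own $M$ independent standard \emph{auxiliary} variables, and let $\xi_a$ be their sum divided by $\sqrt M$. Set $\alpha=1/(10\sqrt{b+1})$ and $\beta=10/\sqrt{b+1}$. The \emph{main} variables are
\[
x_i=\tfrac12\xi_i-2\alpha\!\!\sum_{j\text{ child of }i}\!\!\xi_j+\text{noise}\quad(i\in U),\qquad
y_v=\tfrac12\xi_v+2\beta\,\xi_{\mathrm{parent}(v)}+\text{noise}\quad(v\in V),
\]
where absent terms are omitted. The noises are independent Gaussians, chosen so that all variances equal one. For $b\ge1000$, the noise variances lie in $[0.35,0.75]$.

Let $\Sigma_0$ be the covariance of all auxiliary and main variables. Let $\Theta_0=\Sigma_0^{-1}$, with graph $E_0$. The $U$ side is independent of the $V$ side. The non-zero correlations between distinct main variables are:
\[
-\alpha\ \text{ for neighbors in }U,\qquad\beta\ \text{ for neighbors in }V,\qquad4\beta^2\ \text{ for siblings in }V.
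\]
Each defining equation involves boundedly many variables, and each variable appears in boundedly many equations. So $\Sigma_0$ and $\Theta_0$ have bounded entries and boundedly many non-zero entries per row, uniformly in $h$.

Let $B$ be the symmetric matrix with ones at the pairs $x_iy_{\pi(i)}$, for leaves $i$, and zeros elsewhere. Our model is $\Theta_t=\Theta_0+tB$, with $t>0$ sufficiently small given all other parameters. It satisfies (a). Let $H$ be the set of pairs $x_iy_{\pi(i)}$ for non-leaves $i$. None of these is an edge, and $m^h$ of them meet at the root of $V$.

Call a pair \emph{crossing} if it joins the two sides. We prove the following.

\smallskip
\noindent\emph{Claim. If the crossing pairs of $S$ form a proper subset of $H$, then a pair of largest gain is either non-crossing or in $H$.}
\smallskip

There are finitely many sets $S$, and each fit is smooth in $t$ by the implicit function theorem. So it suffices to treat a fixed $S$ as $t\to0$.

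First suppose that $S\not\supseteq E_0$. At $t=0$ the fit differs from $\Theta_0$, so some gain is positive. That fit is invariant under changing the sign of one side, so all crossing gains are zero. Continuity proves the claim in this case.

\emph{Step 3: linearization when $S\supseteq E_0$.}
Now the fit at $t=0$ is $\Theta_0$. Let $\dot\Theta$ be its derivative there. Then
\[
W^S-\Theta_t^{-1}=tZ+O(t^2),\qquad Z=\Sigma_0(B-\dot\Theta)\Sigma_0 .
\]
The matrix $\dot\Theta$ is the unique element of $\mathcal E_S$ for which $Z$ vanishes on $S$ and the diagonal. We find it explicitly.

Let $T=\{i:x_iy_{\pi(i)}\in S\}$. Run a walk on $U$ that moves to a uniformly chosen child with probability $b/(b+1)$, and upward otherwise. Kill it if it moves upward from a root or enters a non-leaf outside $T$. For $i\in T$, let $f(i)$ be ten times the probability that the walk from $i$ reaches a leaf. Put $f=1$ on leaves, and $f=0$ on the remaining vertices. Then $0\le f\le10$. Conditioning on the first step, and recalling that vertices at level $h$ have $10b$ leaves, gives
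\[
f(i)=\frac1{b+1}\sum_{j\sim i}f(j)\qquad(i\in T).
\]
Take $B-\dot\Theta$ to have the entries $f(i)$ at the pairs $x_iy_{\pi(i)}$, and zeros elsewhere. Then $\dot\Theta\in\mathcal E_S$, and $Z$ vanishes within each side. Since $\alpha\beta=1/(b+1)$,
\begin{equation}\label{EqZ}
Z_{x_iy_{\pi(i)}}=f(i)-\frac1{b+1}\sum_{j\sim i}f(j).
\end{equation}
This vanishes for $i\in T$, so we have found $\dot\Theta$.

\emph{Step 4: comparing mismatches.}
Let $i$ be a deepest non-leaf outside $T$. If $i$ is at level $h$, then \eqref{EqZ} gives $|Z_{x_iy_{\pi(i)}}|\ge10b/(b+1)\ge9$. Otherwise, a walk from a child $j$ of $i$ can be killed only by climbing to $i$, which has probability at most $1/b$. So $f(j)\ge10(1-1/b)$, and $|Z_{x_iy_{\pi(i)}}|\ge10(b-1)/(b+1)\ge9$.

Every crossing pair outside $H$ has $|Z|\le1$. There are three cases.
\begin{itemize}
\item If $i$ is a leaf, then \eqref{EqZ} lies in $[0,1]$.
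\item If $v\ne\pi(i)$, we add the contributions of $i$, its parent and its children. The images of the children are distinct siblings whose parent is not $v$. Hence
\[
|Z_{x_iy_v}|\le10\beta+10\alpha+10\alpha(1+10b\cdot4\beta^2)\le C_0b^{-1/2}\le1 .
\]
\item An auxiliary variable is correlated with boundedly many main variables, with bounds independent of $M$ and $h$. Each such correlation is at most $M^{-1/2}$. Entries of $Z$ with an auxiliary index are therefore at most one once $M$ is large in terms of $b$ and $m$.
\end{itemize}
By Lemma \ref{LemGain}, some pair of $H$ has gain at least $(81/6-o(1))t^2$, while every pair outside $H$ has gain at most $(2+o(1))t^2$. This proves the claim.

\emph{Step 5: conclusion.}
Deletions preserve the hypothesis of the claim. So no crossing edge of $E^*$ can be added until all of $H$ has been active at once. At that moment some vertex has degree at least $m^h$. The number of variables is $p=O((bm)^h)$, with a constant independent of $h$. Choose $m$ with $\log m/\log(bm)>1-\delta$, then $M$, and then let $h$ be large.
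\end{proof}

Runs that return $E^*$ do exist. With input $\Sigma$, every set $S\not\supseteq E^*$ has a positive gain, and for $S\supseteq E^*$ every false edge has cost zero. So all sufficiently small thresholds succeed.

\section{Comparisons to Related Methods}

\subsection{Sample Complexity}

The table gives orders of magnitude on $\M(p,d,\theta)$. Here $\eta$ is large enough in terms of $\rho$ for the neighborhood theorem of \cite{JJR12} to apply, and $d$ is a large constant.

\begin{center}
\begin{tabular}{ll}
\hline
Method & Samples\\
\hline
Neighborhood greedy \cite{Zhang11,JJR12} & $\log(p)/\theta^2$ suffice\\
Thresholded sample partial correlations & $p+\log(p)/\theta^2$ suffice\\
Global greedy (Corollary \ref{CorRate}) & $p/\theta+\log(p)/\theta^2$ are necessary and sufficient\\
\hline
\end{tabular}
\end{center}

The second row uses Fisher's theorem \cite{Fis24} that a sample partial correlation is distributed as an ordinary one from $n-p+2$ observations. For small constant $\theta$, the global algorithm needs exponentially more samples than the neighborhood algorithm. At $\theta=\sqrt{\log(p)/p}$ it needs order $p^{3/2}/\sqrt{\log p}$ samples, whereas inverting $\Sh$, with no use of sparsity, needs $O(p)$.

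\subsection{Minimum Non-Zero Values}

Once $n\ge Cp$, the smallest edge weight that the global algorithm can handle uniformly is of order $\sqrt{\log(p)/n}+p/n$. The first term is the size of $\nabla\Loss(\Theta)$, the noise level used in \cite{JJR11,JJR12}. The second comes from $\nabla\Loss(\bar\Theta)$, the gradient at the fitted model, which is the kind of quantity used in \cite{LFY14}. The two gradients obey the same bound for least squares. Lemma \ref{LemBias} shows that they need not do so for the Gaussian likelihood, even at bounded degree.

\subsection{Parameter Restrictions}\label{SecParam}

Theorems \ref{ThmLower} and \ref{ThmStar} allow any $\rho>1$ and any $\eta$, so tightening the constants in \eqref{EqRE} does not help. We have not tried to make the constant $d$ small.

The covariances in those two theorems have a few large eigenvalues, with dense eigenvectors. They would be excluded by a bound on $\|\Sigma v\|$ for sparse $v$, which is the literal form of the neighborhood assumption in \cite{JJR12}. They would also be excluded by an upper bound on the Hessian of $\Loss$ over all row-sparse directions. We do not determine the sample complexity under these stronger conditions.

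The models of Theorem \ref{ThmHub} satisfy both stronger conditions, for every $\eta$, although their weakest edges shrink as $p$ grows. Thus even a bounded spectrum does not yield the $O(d)$ row sparsity on which the global analysis of \cite{JJR12} rests.

\end{document}
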